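# Robust Strategies in Hyper Strategy Logic: Decidability for Scheduled Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper Strategy Logic (HyperSL) can state that a winning strategy is *robust*: if the other agents eventually act alike on two plays, then so does the strategy. This formula lies outside the decidable fragment HyperSL[SPE], and its quantifier structure leads to undecidability in general. We show that it can nevertheless be model checked, for every LTL objective, on *scheduled systems*, where all executed actions are visible and an adversarial scheduler may pause the game. The result holds even though robust strategies may need infinite memory, so that tree automata cannot recognize them. Our algorithm searches for a finite algebraic certificate, from which a finite-injury construction builds a computable strategy. The problem is in 2NEXPTIME for every fixed objective and NEXPTIME-hard for a fixed safety objective. With two robustness requirements on separate components of the actions, it becomes undecidable. Decidability without the scheduler remains open.

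## 1 Introduction

Strategy logic [7, 15] describes what agents can achieve, and hyperproperties [8] describe how several executions of a system are related. Beutner and Finkbeiner's Hyper Strategy Logic (HyperSL) [1] brings the two together. Among its intended uses are strategies that **(1)** keep a secret, **(2)** reach a goal as early as possible, or **(3)** are robust against the behavior of other agents. Their decidable fragment HyperSL[SPE] contains versions of the first two properties. The third is not taken up again in [1], and there is a structural obstacle to doing so. Robustness compares a strategy *with itself*, whereas HyperSL[SPE] confines every strategy to a single path.

We study a basic temporal form of robustness: a disturbance that ends should have an effect that ends. For an LTL objective $\psi$, this reads

$$\exists x.\,\forall \vec y.\,\forall \vec z.\ \Big(\psi_\pi\wedge\big(\mathsf{FG}\,\mathit{in}\rightarrow\mathsf{FG}\,\mathit{out}\big)\Big)\big[\pi:(x,\vec y),\ \pi':(x,\vec z)\big].$$

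Here $\mathit{in}$ says that the other agents take the same actions on $\pi$ and $\pi'$, and $\mathit{out}$ says the same of the agent playing $x$. For example, two replicas of a controller that receive different inputs during a transient fault must eventually act alike again, without communicating. Can we decide whether such a strategy exists?

**Scheduled Systems.** We answer this question for systems whose pace is set by the environment. We take an arbitrary finite game structure, record the executed actions in its states, and add an adversarial scheduler that may pause the game at any step. The objective is evaluated on the executed steps, provided that there are infinitely many. A disturbance may change both the actions of the other agents and the timing.

**Memory.** A robust strategy may remember everything, but it must eventually stop *using* each old piece of information. This can take infinite memory. We exhibit a scheduled safety game that has a robust winning strategy but no finite-memory one (Section 4.2). So a search for finite-state strategies is incomplete, and tree automata cannot recognize the witnesses.

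**Model Checking.** Our main result is that the existence of a robust winning strategy in a scheduled system is decidable (Section 5). Robustness imposes one requirement for every time $t$: the histories of length $t$ must eventually act alike on each common continuation. We meet these requirements in order of priority and let older ones overrule younger ones finitely often. The resulting hierarchy has unbounded depth, but each level presents only a bounded amount of information to the next. This yields a finite certificate.

**Complexity and Limits.** For a fixed objective, the problem is in 2NEXPTIME, and it is NEXPTIME-hard for a safety objective (Section 5.5). The scheduler alone does not account for decidability. With the same quantifiers and two implications of the above form, model checking of scheduled systems is undecidable (Section 5.6).

## 2 Related Work

HyperSL[SPE] is defined by its quantifier structure, and [1] proposes restrictions on how paths are related as a source of further decidable cases. Our result is of this kind. A later paper relates HyperSL to strategy logic with imperfect information in both directions [3]. We take action recording from [1] and the idea of a scheduling agent from HyperATL* [2].

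Synthesis from HyperLTL formulas with two universal quantifiers is undecidable [10]. The decidable *linear* fragment of [10] builds on distributed synthesis with hierarchical information [11, 18], which also underlies the decidability result of [4]. In these settings, the specification fixes what each output may depend on, and the algorithms use tree automata. In ours, the strategy chooses when to stop depending on an input.

The closest notion of robustness that we know is due to Doyen, Henzinger, Legay, and Ničković [9]. They decide whether a *given* finite circuit ends its output mismatches within a bounded time after the last input mismatch. We impose no time bound and ask whether a suitable strategy *exists*. Other work on robust synthesis limits how far disturbances can degrade the satisfaction of a specification [5, 14, 16]. It does not require two plays to converge to each other. We are not aware of an earlier decision procedure for our problem.

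Our proofs use several classical ideas: the finite-injury method of Friedberg and Muchnik [21], ordinal progress measures [12], and transition monoids. Example 1 adapts the path-coloring problem of distributed computing [13], with its usual Ramsey argument. The encoding of Turing machines in Theorem 4 follows [18, 20].

## 3 Preliminaries

For an infinite word $u$, we write $u(t)$ for its letter at time $t\in\mathbb N$ and $u[s,t)$ for $u(s)\cdots u(t-1)$. We write $u\approx u'$ if $u(t)=u'(t)$ for all but finitely many $t$.

**Concurrent Game Structures.** A concurrent game structure (CGS) with agents $1,\dots,n$ is a tuple $\mathcal G=(S,s_0,\mathbb A,\kappa,L)$. It has a finite set $S$ of states, an initial state $s_0$, a finite set $\mathbb A$ of at least two actions, a transition table $\kappa:S\times\mathbb A^n\to S$, and a labeling $L:S\to2^{AP}$. A strategy is a function $S^+\to\mathbb A$. One strategy per agent determines a path from $s_0$.

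**HyperSL.** We only need formulas that consist of strategy quantifiers followed by $\chi[\pi:\vec x,\ \pi':\vec x']$. The profiles $\vec x,\vec x'$ assign a strategy variable to each agent and so determine two paths $\pi,\pi'$. The LTL formula $\chi$ is evaluated on both paths in lockstep, with $a_\pi$ referring to proposition $a$ on $\pi$. See [1] for the full logic.

**Parity Automata.** A deterministic parity automaton (DPA) over $\Sigma$ is a tuple $\mathcal A=(Q,q_0,\delta,c)$ with $\delta:Q\times\Sigma\to Q$ and colors $c:Q\to\mathbb N$. A word is *accepted from* $q$ if the least color seen infinitely often on its run from $q$ is even. Every LTL formula can be translated into a DPA of doubly exponential size [17].

## 4 Robust Strategies

### 4.1 Robustness in HyperSL

**Definition 1.** The *scheduled system* $\mathcal G^{\mathrm{sch}}$ has the agents of $\mathcal G$ and a scheduler. Its states are $S\times(\mathbb A^n\cup\{\bot\})$, and its initial state is $(s_0,\bot)$. Fix an action $\mathit{go}$. If the scheduler plays $\mathit{go}$ and the others play $\vec a$, the system moves from $(s,\cdot)$ to $(\kappa(s,\vec a),\vec a)$. We call such a step *active*. Otherwise, the system *pauses* and moves to $(s,\bot)$. State $(s,\bot)$ is labeled with $L(s)$. State $(s,\vec a)$ additionally carries the propositions $\mathit{act}$ and $\langle k,a_k\rangle$ for $1\le k\le n$.

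Given an LTL formula $\psi$, we obtain $\hat\psi$ by recursively replacing each $\mathsf X\chi$ with $\mathsf X(\neg\mathit{act}\,\mathsf U\,(\mathit{act}\wedge\hat\chi))$. On a path with infinitely many active steps, $\hat\psi$ holds iff $\psi$ holds after the pauses are deleted.

Let $\mathit{in}$ state that $\pi$ and $\pi'$ agree on $\mathit{act}$ and on all $\langle k,a\rangle$ with $k\ge2$. Let $\mathit{out}$ state that they agree on all $\langle1,a\rangle$. We define

$$\mathit{Rob}(\psi):=\exists x.\,\forall\vec y.\,\forall\vec z.\ \Big((\mathsf{GF}\,\mathit{act}_\pi\to\hat\psi_\pi)\wedge(\mathsf{FG}\,\mathit{in}\to\mathsf{FG}\,\mathit{out})\Big)\big[\pi:(x,\vec y),\ \pi':(x,\vec z)\big].$$

Agent 1 plays $x$, and $\vec y,\vec z$ supply distinct variables for the remaining agents, including the scheduler.

We restate this in terms of *inputs* $I:=\mathbb A^{n-1}$ and *outputs* $O:=\mathbb A$. Let $I_\bot:=I\cup\{\bot\}$, where $\bot$ denotes a pause. Once the strategy of agent 1 is fixed, a finite path and its input word in $I_\bot^*$ determine each other. We therefore view the strategy as a function $g:I_\bot^*\to O$ and call words in $I_\bot^*$ *histories*.

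On $u\in I_\bot^\omega$, the strategy produces the sequence $g[u]$. Its letter at time $t$ is $g(u[0,t))$ if $u(t)\neq\bot$, and $\bot$ otherwise. We call $u$ *live* if it has infinitely many letters from $I$. Then $\mathcal G^{\mathrm{sch}}\models\mathit{Rob}(\psi)$ iff some strategy $g$ is

- *winning*: for every live $u$, the resulting path of $\mathcal G$ satisfies $\psi$, and
- *robust*: $u\approx u'$ implies $g[u]\approx g[u']$.

A time at which $g[u]$ and $g[u']$ differ is a *mismatch*. Robustness only needs to be checked on live sequences, since otherwise the output is eventually $\bot$.

### 4.2 Robustness and Memory

A strategy $g$ has *finite memory* if $g(v)$ is determined by the state that some deterministic finite automaton reaches on $v$.

**Example 1.** Let $\mathcal G_3$ have a single agent with actions $0,1,2$. Its state stores the last action, and repeating that action leads to a sink labeled $\mathit{bad}$. The objective is $\mathsf G\neg\mathit{bad}$. In $\mathcal G_3^{\mathrm{sch}}$, a live input is just a sequence $t_1<t_2<\cdots$ of active times. Alternating between $0$ and $1$ wins. It is not robust, because one additional active step flips all later outputs. △

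**Proposition 1.** *We have $\mathcal G_3^{\mathrm{sch}}\models\mathit{Rob}(\mathsf G\neg\mathit{bad})$, but no finite-memory strategy is a witness.*

*Proof.* Let the $j$th active step *mark* the $(j+t_j)$th active step. The numbers $j+t_j$ grow by at least two, so marked steps are never adjacent. Play $2$ on marked steps. On other steps, play the parity of the number of active steps since the last mark, or since the start if there is none. This strategy wins.

The mark placed at time $t$ depends only on $t$ and the input from $t$ on. So two eventually equal live inputs have the same marked times, with finitely many exceptions. After a sufficiently late common mark, their outputs agree.

Now let $g$ be a winning strategy with $N$ memory states. Write $\gamma(t_1,\dots,t_j)$ for its output at the $j$th active step. By Ramsey's theorem, there is an infinite set $\{t_1<t_2<\cdots\}$ on whose $j$-element subsets $\gamma$ has a constant value $\gamma_j$, for every $j\le N^2+2$. Since $g$ wins, consecutive values $\gamma_{j-1},\gamma_j$ differ.

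The inputs with active times $t_1,t_2,\dots$ and $t_2,t_3,\dots$ agree after $t_1$, yet they have mismatches at $t_2,\dots,t_{N^2+2}$. Two of these mismatches occur with the same pair of memory states. Repeating the input segment between them forever gives two eventually equal inputs with infinitely many mismatches. ∎

Every nonempty regular tree language contains a regular tree [19]. Hence no tree automaton recognizes the robust winning strategies of $\mathcal G_3^{\mathrm{sch}}$.

### 4.3 From Strategies to Controllers

It is convenient to let the output depend on the current input. Let $\mathcal A$ be a DPA over $\Sigma:=I\times O$. A *controller* is a function $f:I_\bot^*I\to O$. We define $f[u]$ and robustness as above, except that the output at an active time $t$ is $f(u[0,t+1))$.

On a live $u$, the controller *produces* the word in $\Sigma^\omega$ formed by the input-output pairs at the active times. It is *winning* if all these words are accepted from $q_0$.

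**Lemma 1.** *From $\mathcal G$ and $\psi$ we can compute a DPA $\mathcal A$, of size polynomial in $\mathcal G$ and doubly exponential in $\psi$, that has a robust winning controller iff $\mathcal G^{\mathrm{sch}}\models\mathit{Rob}(\psi)$.*

The proof shifts the outputs by one active step and is given in Appendix A.

## 5 Model Checking of Robustness

In this section, we prove our main result.

**Theorem 1.** *Given a CGS $\mathcal G$ and an LTL formula $\psi$, it is decidable whether $\mathcal G^{\mathrm{sch}}\models\mathit{Rob}(\psi)$. If so, we can construct a computable witness and a number $B$ such that inputs that agree from time $t$ on have at most $B^{t+1}$ mismatches from time $t$ on.*

We fix a DPA $\mathcal A=(Q,q_0,\delta,c)$ over $\Sigma=I\times O$ and look for a robust winning controller.

### 5.1 Monitors and Contracts

**Monitors.** We first bring the parity condition into the same form as robustness, namely that some event happens only finitely often. Let $C:=c(Q)\cup\{\infty\}$. A letter $\sigma\in\Sigma$ acts on $Q\times C$ by

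$$(q,k)\cdot\sigma:=\big(q',\min(k,c(q'))\big),\qquad\text{where } q'=\delta(q,\sigma).$$

Let $M$ be the monoid of maps generated by the letters, with identity $1$. Each element is determined by its values on $Q\times\{\infty\}$, so $|M|\le(|Q|\,|C|)^{|Q|}$. The monoid acts from the right on $Q\times C$, on $Q$, and on their subsets. Letters and words act through their images in $M$.

A *monitor* is a set $\mu\subseteq Q\times C$. A letter $\sigma$ *triggers* $\mu$ if there is a pair $(q,k)\in\mu$ such that $c(q\cdot\sigma)$ is odd and at most $k$.

**Lemma 2.** *If $w\in\Sigma^\omega$ is accepted from every state that occurs in $\mu$, then $w(t)$ triggers $\mu\cdot w[0,t)$ for only finitely many $t$.*

*Proof.* Follow one of the finitely many pairs in $\mu$. Its second component eventually stays at some value $k$, after which the run only enters colors of at least $k$. From then on, this pair causes a trigger only if $k$ is odd and the run enters color $k$. As the run is accepting, this happens finitely often. ∎

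**Contracts.** Our controller will organize histories into groups that receive the same future input. For most steps, all members of a group give the same output. A contract states which common outputs the group can accept.

**Definition 2.** A *contract* is a pair $\tau=(K,X)$ with $K\subseteq Q$ and $X\subseteq M\times\Sigma$. We write $K(\tau):=K$. The monoid acts on contracts by

$$\tau\cdot m:=\big(K\cdot m,\ \{(m',\sigma)\mid(mm',\sigma)\in X\}\big).$$

The contract *permits* $\sigma$ if $(1,\sigma)\in X$. It *breaks* on $i\in I$ if it permits no letter $(i,o)$. A set $T$ of contracts is *closed* if $\tau\cdot\sigma\in T$ whenever $\tau\in T$ permits $\sigma$.

Intuitively, $K$ contains the automaton states of the members. The pair $(m,\sigma)$ is in $X$ if the group accepts $\sigma$ after a common word with effect $m$. A break means that the group will choose its outputs by itself and issue a new contract afterwards.

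### 5.2 Certificates

We next describe how two groups are combined.

**Definition 3.** A *joint* is a triple $\theta=(\tau_1,\tau_2,\mu)$ of two contracts and a monitor whose set of states is $K(\theta):=K(\tau_1)\cup K(\tau_2)$. The monoid acts on joints componentwise. The *fresh* joint $\langle\tau_1,\tau_2\rangle$ has the monitor $K(\theta)\times\{\infty\}$.

A *move* of $\theta$ on $i\in I$ is a pair $(o_1,o_2)$ such that $\tau_1$ permits $(i,o_1)$ and $\tau_2$ permits $(i,o_2)$. Its *successor* is

$$\theta\cdot(i,o_1)\ \text{ if } o_1=o_2,\qquad\qquad\big\langle\tau_1\cdot(i,o_1),\ \tau_2\cdot(i,o_2)\big\rangle\ \text{ otherwise.}$$

The move is *quiet* if $o_1=o_2$ and $(i,o_1)$ does not trigger $\mu$. Otherwise, it is *loud*.

So $\theta$ has a move on $i$ iff neither of its contracts breaks on $i$.

Let $T$ be closed, and let $J(T)$ be the set of joints with both contracts in $T$. Successors of joints in $J(T)$ are again in $J(T)$. Given a *rank function* $r:J(T)\to\mathbb N$, we call a move of $\theta\in J(T)$

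- a *drop* if its successor has smaller rank than $\theta$, and
- *steady* if it is quiet and its successor has the same rank as $\theta$.

A joint $\theta$ *offers* $(i,o)$ if $\theta\in J(T)$, it has no drop on $i$, and $(o,o)$ is a steady move on $i$.

Given also a set $P\subseteq Q$, we define the *summary* of a state and of a joint as the contracts

$$\lceil q\rceil:=\big(\{q\},\ \{(m,\sigma)\mid q\cdot m\cdot\sigma\in P\}\big),\qquad\lceil\theta\rceil:=\big(K(\theta),\ \{(m,\sigma)\mid\theta\cdot m\text{ offers }\sigma\}\big).$$

Thus $\lceil\theta\rceil$ permits exactly the letters that $\theta$ offers. Unfolding the definitions shows, for every state or joint $\lambda$ and every $m\in M$,

$$\lceil\lambda\cdot m\rceil=\lceil\lambda\rceil\cdot m.\tag{1}$$

The summary of a joint is a contract over the *same* monoid $M$. We can therefore nest groups to any depth without leaving the finite set of contracts.

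**Definition 4.** A *certificate* consists of a set $P\subseteq Q$ containing $q_0$, a closed set $T$ of contracts, and a rank function $r$ on $J(T)$ such that

- **(C1)** for every $q\in P$, the contract $\lceil q\rceil$ is in $T$ and breaks on no input,
- **(C2)** every $\theta\in J(T)$ that has a move on $i$ has a drop or a steady move on $i$, and
- **(C3)** $\lceil\theta\rceil\in T$ for every $\theta\in J(T)$.

**Example 2.** Consider the automaton for "never repeat an output" from Example 1. It has the states $P=\{0,1,2\}$ of color $0$ and a sink of color $1$. For nonempty $K\subseteq P$, let

$$\tau_K:=\big(K,\{(m,\sigma)\mid K\cdot m\cdot\sigma\subseteq P\}\big).$$

This contract permits the outputs outside $K$. Let $T$ consist of these seven contracts. Put $r(\theta)=1$ if $K(\theta)=P$, and $r(\theta)=0$ otherwise. Every move leads to two singletons and hence to rank $0$. So at rank $1$, all moves are drops. At rank $0$, every output outside $K(\theta)$ gives a steady move. We get $\lceil\theta\rceil=\tau_{K(\theta)}$, and $(P,T,r)$ is a certificate. △

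**Proposition 2.** *The automaton $\mathcal A$ has a robust winning controller iff it has a certificate.*

We prove the two directions in Lemmas 5 and 6.

### 5.3 From Certificates to Controllers

Fix a certificate $(P,T,r)$ with maximal rank $R$. A *group* is a finite binary tree whose leaves are labeled with states in $P$ and whose inner nodes are labeled with joints in $J(T)$. The *contract of a node* is the summary of its label. We require that the two children of a node labeled $(\tau_1,\tau_2,\mu)$ have the contracts $\tau_1$ and $\tau_2$.

By (C1) and (C3), the contract of every node is in $T$. Its set $K$ consists of the labels of the leaves below the node. We say that a node *breaks* if its contract does.

Algorithm 1 updates a group on input $i\in I$ and assigns an output to each leaf. A *step* on $i$ is any execution of `step` at the root. A step on $\bot$ changes nothing.

**Algorithm 1.** Updating the subtree at node `z`, whose children (if any) are `z1`, `z2`.

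```
 1 def follow(z, i, o):     // the contract of z permits (i,o)
 2   multiply every label in the subtree at z by (i,o)
 3   let every leaf of this subtree output o

 4 def step(z, i):
 5   if z does not break on i then
 6     pick o such that the contract of z permits (i,o)
 7     follow(z, i, o)
 8   elif neither z1 nor z2 breaks on i then
 9     pick a drop (o1,o2) of the label of z on i
10     follow(z1, i, o1); follow(z2, i, o2)
11     label z with the successor of this drop
12   else
13     step(z1, i); step(z2, i)
14     label z with the fresh joint of the new contracts of z1, z2
```

Lines 13 and 14 are the injury case. A child overrules its parent, and the parent starts again with a possibly larger rank.

**Lemma 3.** *A step is always possible and turns a group into a group. Its restriction to any subtree is a step of that subtree.*

*Proof.* If the contract of a node permits $\sigma$, then so do the contracts of all its descendants, because offered letters come from moves. Hence `follow` keeps leaf labels in $P$ and, as $T$ is closed, inner labels in $J(T)$. By (1), it preserves the requirement on parents and children. On every subtree, it acts as lines 6 and 7 may.

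Leaves never break by (C1), so line 8 is only reached at inner nodes. In line 9, the label has a move on $i$ but offers no letter with input $i$. By (C2), it has a drop. By (1), the successor of this drop contains the new contracts of the children. Lines 13 and 14 are correct by induction on the height. ∎

**Lemma 4.** *In any sequence of steps of a group of height at most $h$, the root breaks fewer than $(2R+2)^h$ times.*

*Proof.* We derive a bound $e_h$ by induction, starting with $e_0=0$. There are at most $2e_{h-1}$ steps in which a child of the root breaks. They divide the remaining steps into at most $2e_{h-1}+1$ intervals. Within an interval, the rank of the root stays the same in line 7 and decreases in line 11. So the root breaks at most $R$ times per interval. We can take $e_h=2e_{h-1}+(2e_{h-1}+1)R$, which gives $e_h+1\le(2R+2)(e_{h-1}+1)$. ∎

**Lemma 5.** *From a certificate we can construct a computable winning controller with the following property for $B:=(2R+2)^{|I|}$. Inputs that agree from time $s$ on have fewer than $B^s$ mismatches from time $s$ on.*

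*Proof.* We build groups $Z_0,Z_1,\dots$, where the leaves of $Z_t$ are named by the histories in $I_\bot^t$. The group $Z_0$ is a single leaf labeled $q_0$. We obtain $Z_{t+1}$ as follows.

1. For each $a\in I_\bot$, take a copy of $Z_t$ and perform a step on $a$, resolving choices in a fixed order. Rename each leaf $v$ to $va$. If $a\in I$, define $f(va)$ as the output of this leaf.
2. Combine the $|I|+1$ resulting groups by adding $|I|$ inner nodes, each labeled with the fresh joint of the contracts of its children.

This defines a computable controller $f$. Each leaf $v$ carries the state that $\mathcal A$ reaches when $f$ is run on $v$. The height of $Z_t$ is at most $t|I|$.

Fix $u\in I_\bot^\omega$ and $s\in\mathbb N$. For $t\ge s$, the histories $v\,u[s,t)$ with $v\in I_\bot^s$ are the leaves of a subtree $Y_t$ of $Z_t$. We have $Y_s=Z_s$. By Lemma 3, $Y_{t+1}$ arises from $Y_t$ by a step on $u(t)$. By Lemma 4, the root of $Y_t$ breaks on $u(t)$ for fewer than $B^s$ times $t$.

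*Robustness.* Let $u'$ agree with $u$ from time $s$ on. Both $u[0,t)$ and $u'[0,t)$ are leaves of $Y_t$. They give the same output unless the root of $Y_t$ breaks. This proves the bound.

*Winning.* Let $u$ be live, and suppose that the least color $k$ seen infinitely often on its run is odd. Choose $s\ge1$ such that no color below $k$ is entered from time $s$ on. Let $q_t$ be the label of leaf $u[0,t)$, and let $\mu_t$ be the monitor at the root of $Y_t$.

We claim that $\mu_t$ contains a pair $(q_t,k')$ with $k'\ge k$ for all $t\ge s$. This holds whenever the root is fresh, and in particular at $t=s$. In each active step, either the root becomes fresh, or its monitor and all leaves below it are multiplied by the same letter. The latter preserves the claim by the choice of $s$.

Hence, whenever the run enters color $k$ at a time $t\ge s$, its letter triggers $\mu_t$. Such a letter is not offered, so line 7 was not executed at the root of $Y_t$. The root thus breaks infinitely often, a contradiction. ∎

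### 5.4 From Controllers to Certificates

For the converse, the given controller may be arbitrary. It need not be computable, and its mismatches need not obey any bound.

**Lemma 6.** *If $\mathcal A$ has a robust winning controller, then it has a certificate.*

*Proof.* Let $f$ be such a controller. For a history $v$, let $f_v$ be the controller $w\mapsto f(vw)$.

We say that $v$ *honors* a contract $\tau$ if the following holds for every word $\sigma_0\sigma_1\cdots$ that $f_v$ produces on a live input, where $\tau^j:=\tau\cdot\sigma_0\cdots\sigma_{j-1}$.

- **(H1)** If $j$ is the least index such that $\tau^j$ does not permit $\sigma_j$, then $\tau^j$ breaks on the input component of $\sigma_j$.
- **(H2)** If there is no such index, then the word is accepted from every state in $K(\tau)$.

Suppose that $v$ honors $\tau$. Considering the inputs that begin with $\bot$ and with $i$, respectively, gives two facts.

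- **(a)** The history $v\bot$ honors $\tau$.
- **(b)** If $\tau$ does not break on $i$, then $\tau$ permits $\sigma=(i,f(vi))$, and $vi$ honors $\tau\cdot\sigma$.

*The sets $P$ and $T$.* Let $P$ be the set of states that $\mathcal A$ reaches under $f$. Let $T$ be the largest closed set of contracts in which every contract is honored by some history. It exists because unions of closed sets are closed.

If $v$ leads to $q$, then $v$ honors $\lceil q\rceil$, since $f$ stays in $P$ and wins. The contract $\lceil q\rceil$ permits $(i,f(vi))$ for every $i$, so it never breaks. By (1), the set $\{\lceil q\rceil\mid q\in P\}$ is closed, and hence it is contained in $T$. This proves (C1).

*A graph of witnesses.* A *witness* for $\theta=(\tau_1,\tau_2,\mu)\in J(T)$ is a triple $(\theta,v_1,v_2)$ such that $|v_1|=|v_2|$, $v_1$ honors $\tau_1$, and $v_2$ honors $\tau_2$. Every $\theta\in J(T)$ has a witness, because (a) lets us pad the shorter history with pauses.

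From $(\theta,v_1,v_2)$, we draw a quiet $\bot$-edge to $(\theta,v_1\bot,v_2\bot)$. If $\theta$ has a move on $i$, then $(f(v_1i),f(v_2i))$ is such a move by (b). Let $\theta'$ be its successor. We draw an $i$-edge to $(\theta',v_1i,v_2i)$ and call it loud if the move is loud. By (a) and (b), all edges lead to witnesses.

No infinite path has infinitely many loud edges. Indeed, such a path from $(\theta,v_1,v_2)$ would spell a live input $u$. We have $v_1u\approx v_2u$, so robustness gives a witness $(\theta',v_1',v_2')$ on the path after which both histories produce the same word $w$. All letters of $w$ are permitted along both contracts of $\theta'$. By (H2), $w$ is accepted from every state in $K(\theta')$. By Lemma 2, only finitely many of the remaining edges are loud, a contradiction.

*The rank function.* For witnesses $\xi,\xi'$, write $\xi'\prec\xi$ if some path from $\xi$ to $\xi'$ contains a loud edge. We have just shown that $\prec$ is well-founded. So we can assign ordinals by

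$$\rho(\xi):=\sup\{\rho(\xi')+1\mid\xi'\prec\xi\}.$$

The value of $\rho$ never increases along an edge, and it decreases along every loud edge.

Let $\rho(\theta)$ be the least value of a witness for $\theta$, and call the witnesses that attain it *optimal*. There are finitely many ordinals $\rho(\theta)$. We obtain $r$ by numbering them in increasing order.

Let $\xi=(\theta,v_1,v_2)$ be optimal. Its $\bot$-edge leads to an optimal witness, since the joint is unchanged and $\rho$ does not increase. Now suppose that $\theta$ has a move but no drop on $i$. Let the $i$-edge lead to the witness $\xi'$ for $\theta'$. Then

$$\rho(\theta)\le\rho(\theta')\le\rho(\xi')\le\rho(\xi)=\rho(\theta).$$

All four values are therefore equal, and the edge is quiet. We conclude:

> **(∗)** If $(\theta,v_1,v_2)$ is optimal and $\theta$ has a move but no drop on $i$, then $f(v_1i)=f(v_2i)$, this move is steady, $\theta$ offers $(i,f(v_1i))$, and the $i$-edge leads to an optimal witness.

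In particular, (C2) holds.

*Summaries are honored.* Let $(\theta,v_1,v_2)$ be optimal. We show that $v_1$ honors $\lceil\theta\rceil$. Read a live input and follow its edges for as long as the summary of the current joint does not break.

If the summary does not break on $i$, then the joint offers a letter with input $i$, so it has a move but no drop on $i$. By induction, (∗) therefore applies at every active step. Both histories produce the same letters $\sigma_0\sigma_1\cdots$, the current joint is $\theta\cdot\sigma_0\cdots\sigma_{j-1}$, and it offers $\sigma_j$. By (1), the contract $\lceil\theta\rceil\cdot\sigma_0\cdots\sigma_{j-1}$ permits $\sigma_j$. This proves (H1).

If no break occurs, then $f_{v_1}$ and $f_{v_2}$ produce the same word, and all its letters are permitted along $\tau_1$ and along $\tau_2$. By (H2) for $v_1$ and $v_2$, the word is accepted from every state in $K(\tau_1)\cup K(\tau_2)$. This proves (H2).

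Finally, if $\theta$ offers $\sigma$, then $\theta\cdot\sigma\in J(T)$. By (1), the set $\{\lceil\theta\rceil\mid\theta\in J(T)\}$ is thus closed. All its members are honored, so it is contained in $T$. This proves (C3). ∎

### 5.5 Model-Checking Algorithm and Complexity

*Proof of Theorem 1.* We compute $\mathcal A$ by Lemma 1 and search for a certificate. There are finitely many contracts and joints. Only the order of the ranks matters, so we may assume that they are below $|J(T)|$. The search is thus finite, and it is correct by Proposition 2. The witness and the bound come from Lemma 5 and the translation in Appendix A. ∎

**Theorem 2.** *Deciding $\mathcal G^{\mathrm{sch}}\models\mathit{Rob}(\psi)$ is in 2NEXPTIME for every fixed $\psi$, and in 4NEXPTIME if $\psi$ is part of the input.*

*Proof.* There are $2^{|Q|+|M||\Sigma|}$ contracts, and $|M|$ is at most exponential in the size of $\mathcal A$. So the number of joints is at most doubly exponential. We guess $(P,T,r)$ and check Definition 4 in doubly exponential time. The bounds now follow from Lemma 1. ∎

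Without robustness, an objective $\mathsf G\neg\mathit{bad}$ gives a safety game that can be solved in polynomial time. With robustness, the problem is provably harder.

**Theorem 3.** *Deciding $\mathcal G^{\mathrm{sch}}\models\mathit{Rob}(\mathsf G\neg\mathit{bad})$ is NEXPTIME-hard, already if $\mathcal G$ has two agents.*

In the reduction, robustness forces agent 1 to answer queries about an exponentially large tiling consistently across all plays. The proof is in Appendix B.1.

### 5.6 Beyond One Robustness Requirement

Consider a CGS with two agents whose actions are pairs. For $k\in\{1,2\}$, let $\mathit{in}_k$ state that $\pi$ and $\pi'$ agree on $\mathit{act}$ and on the $k$th component of the action of agent 2. Let $\mathit{out}_k$ state that they agree on the $k$th component of the action of agent 1. We obtain $\mathit{Rob}_2(\psi)$ from $\mathit{Rob}(\psi)$ by replacing the robustness requirement with

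$$(\mathsf{FG}\,\mathit{in}_1\to\mathsf{FG}\,\mathit{out}_1)\wedge(\mathsf{FG}\,\mathit{in}_2\to\mathsf{FG}\,\mathit{out}_2).$$

The quantifiers and strategy profiles stay the same.

**Theorem 4.** *It is undecidable whether $\mathcal G^{\mathrm{sch}}\models\mathit{Rob}_2(\mathsf G\neg\mathit{bad})$.*

The proof is in Appendix B.2.

## 6 Conclusion and Future Work

We have shown that the existence of robust winning strategies is decidable in scheduled systems, although such strategies may need infinite memory. The proof rests on a finite set of contracts that is closed under combining groups. It allows infinitely many requirements to be checked at once.

The main open case is that of systems without a scheduler. Ignoring the pauses of a witness gives a robust winning strategy for the unscheduled game with visible actions, so our algorithm is a sound test there. It is not complete: with two actions instead of three, Example 1 can be won robustly only in the absence of pauses. Our proof uses pauses to give two histories equal length in Lemma 6. Without them, ranks and contracts may depend on the time, and we have no finite bound on their number. We also leave open the gap between Theorems 2 and 3, and the case of a single requirement that compares only parts of the actions.

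## A Additional Material for Section 4

*Proof of Lemma 1.* Let $\mathcal A$ accept $(i_0,o_0)(i_1,o_1)\cdots$ iff the path of $\mathcal G$ under the action profiles $(o_0,i_1),(o_1,i_2),\dots$ satisfies $\psi$. The automaton ignores $i_0$. It stores the last output, a state of $\mathcal G$, and a state of a DPA for $\psi$.

Let $g$ be a robust winning strategy. For a live $u$, obtain $u^+$ by replacing each letter from $I$ with the next letter from $I$ in $u$, leaving the pauses in place. If $u(t)\in I$, then $u^+[0,t)$ is determined by $u[0,t+1)$. So $f[u]:=g[u^+]$ defines a controller. It wins by the definition of $\mathcal A$. It is robust because $u\approx u'$ implies $u^+\approx u'^+$.

Conversely, let $f$ be a robust winning controller, and fix $i^*\in I$. Let $g(v)$ be the last output from $O$ that $f$ gives on $i^*v$. Then $g$ wins by the definition of $\mathcal A$.

Let $u,u'$ agree from time $t$ on, so that $i^*u,i^*u'$ agree from time $t+1$ on. Apart from the first active step at or after $t$, every mismatch of $g$ from time $t$ on corresponds to a distinct mismatch of $f$ from time $t+1$ on. Hence $g$ is robust. For the controller of Lemma 5, there are at most $B^{t+1}$ such mismatches. ∎

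## B Additional Material for Section 5

### B.1 Proof of Theorem 3

We reduce from the following NEXPTIME-complete tiling problem [6]. We are given a finite set $D$ of tiles, horizontal and vertical compatibility relations, a tile $d_*$, and a number $\ell$ in unary. We ask for a map $F:(\mathbb Z/2^\ell)^2\to D$ that respects both relations and has $F(0,0)=d_*$. We write positions as *addresses* of $2\ell$ bits, with the least significant bit of each coordinate first.

**The Game.** Agent 2 first picks a *mode* $k\in\{1,\dots,2\ell\}$, which the game stores forever. The game also has a register, which is initially empty. Play continues in rounds of $2\ell+2$ steps.

1. Agent 2 spells out an address $a^0$. Let $a^1,a^2$ be its right and upper neighbors. The game computes the bits $a^0_k,a^1_k,a^2_k$ and notes whether $a^0$ is the origin.
2. Agent 1 names tiles $d^0,d^1,d^2$. The game moves to $\mathit{bad}$ if they violate compatibility or the condition at the origin. Simultaneously, agent 2 plays a command $\mathit{skip}$, $\mathit{store}_j$, or $\mathit{challenge}_j$ with $j\in\{0,1,2\}$. The command $\mathit{store}_j$ writes $(a^j_k,d^j)$ to the register.
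3. Agent 1 names an index $l\in\{1,\dots,2\ell\}$. The game moves to $\mathit{bad}$ if the command was $\mathit{challenge}_j$, the register holds $(a^j_k,d)$ with $d\ne d^j$, and $l=k$. After every challenge, the register is emptied.

Each action of agent 2 carries its position in the round as a tag. A wrong tag or an ill-formed action of agent 2 leads to a safe sink. Otherwise, an ill-formed action of agent 1 in part 2 or 3 leads to $\mathit{bad}$. The game has polynomial size.

**From a Tiling to a Strategy.** Let $F$ be a tiling. If the last $2\ell$ active inputs spell an address, agent 1 names the tiles given by $F$.

If the last active inputs are an address followed by $\mathit{challenge}_j$, agent 1 looks up the most recent earlier store or challenge. If that command is a store, and the $2\ell$ active inputs before it show that it stored an address other than $a^j$, agent 1 names an index where the two addresses differ. In all remaining cases, it names the index $1$.

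This strategy wins, because different tiles imply different addresses. For robustness, take two live inputs that eventually agree. Eventually, their last $2\ell+1$ active letters coincide. From then on, a mismatch can only come from a lookup. After one more challenge, all lookups stay within the common part, so there are no further mismatches.

**From a Strategy to a Tiling.** Let $g$ be robust and winning. We only consider well-formed inputs without pauses.

There is a finite sequence $w$ of rounds after which $g$ acts alike in all modes on every continuation. Otherwise, we could keep appending rounds in which two modes disagree. Some pair of modes would then disagree infinitely often, on inputs that differ only in the first letter.

Suppose that, after $w$, a tile $d$ is named for an address $a$ and stored, and that only skip commands follow. Then $g$ names $d$ whenever $a$ occurs again. If it named another tile, agent 2 could replace the command of that round with a challenge of $a$. This does not affect the tiles named in that round. Agent 1 would then name the same index $l$ in all modes and lose in mode $l$.

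Now suppose that two continuations of $w$ contain rounds in which $g$ names different tiles $d,d'$ for the same address $a$. In each continuation, change the command of that round to store $a$, and discard the later rounds. Pad the shorter one with skip rounds to equal length. Then append infinitely many skip rounds with address $a$ to both. The two inputs eventually agree, but $g$ names $d$ forever on one and $d'$ forever on the other. This contradicts robustness.

So after $w$, the strategy names a unique tile $F(a)$ for each address $a$. By the checks in part 2, $F$ is a tiling. ∎

### B.2 Proof of Theorem 4

We reduce from the non-halting problem for a deterministic Turing machine on an empty, one-way infinite tape. A configuration is an infinite sequence of cell contents, one of which includes the machine state. Configuration number $j$ is blank beyond cell $j$.

**The Game.** Agent 2 plays pairs in $\{\mathit{wait},\mathit{start}\}^2$, or plays $(\#,\#)$ to begin a new round. Any other action of agent 2 leads to a safe sink. We number the steps of a round from $0$.

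Component $k$ *starts at* $j$ if $j$ is the first step of the round in which the $k$th input component is $\mathit{start}$. Its *row* consists of the $k$th output components at the steps $j+1,j+2,\dots$ of the round. The game moves to $\mathit{bad}$ as soon as one of the following conditions is violated.

1. Rows consist of cell contents and contain no halting state.
2. A component that starts at $0$ spells out the initial configuration.
3. If both components start at the same step, their rows agree.
4. If component 2 starts one step after component 1, each cell $p$ of its row is what the machine computes from cells $p-1,p,p+1$ of the first row (with the left tape boundary if $p=0$).

These conditions can be checked with finitely many states. In condition 4, cell $p$ of the second row and cell $p+1$ of the first are output together.

**The Machine Does Not Halt.** Let each component look only at its own active inputs since its last $\#$. It outputs blanks until it starts. If it starts at $j$, it outputs configuration number $j$. This strategy wins.

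Suppose that $\mathsf{FG}\,\mathit{in}_k$ holds for two plays. If the $k$th input component contains infinitely many $\#$, then the $k$th outputs agree after a sufficiently late common $\#$. Otherwise, they are eventually blank at all active steps on both plays. So $\mathsf{FG}\,\mathit{out}_k$ holds.

**The Machine Halts.** Let configuration number $h$ be halting, and let $g$ be any winning strategy. A *block* consists of $N:=2h+2$ inputs from $\{\mathit{wait},\mathit{start}\}^2$ followed by $(\#,\#)$.

We claim that after every finite sequence of blocks, there are $k\in\{1,2\}$ and two blocks $b,b'$ with the same $k$th component on which the $k$th outputs of $g$ differ. Otherwise, each row in the next block depends only on its own input component. Consider the input components with a single $\mathit{start}$, at step $j$. By conditions 2–4 and induction on $j$, their rows are the first $N-j-1$ cells of configuration $j$. For $j=h$, this includes the halting state and violates condition 1.

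We now build inputs $u,u_1,u_2$ block by block, such that $u_k$ has the same $k$th component as $u$. Take $k,b,b'$ from the claim for the current prefix of $u$. Extend $u_k$ by $b$. At least one of $b,b'$, when appended to $u$, gives $k$th outputs that differ from those on the new block of $u_k$. Extend both $u$ and $u_{3-k}$ by that block.

Some $k$ is chosen infinitely often. For this $k$, the plays on $u$ and $u_k$ satisfy $\mathsf G\,\mathit{in}_k$ and violate $\mathsf{FG}\,\mathit{out}_k$.

Hence $\mathcal G^{\mathrm{sch}}\models\mathit{Rob}_2(\mathsf G\neg\mathit{bad})$ iff the machine does not halt. ∎
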